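# Gain Limits of Distributed PID Control for Robust Consensus of Heterogeneous Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how small the gains of a distributed PID protocol can be when one tuning must achieve consensus for all scalar linear agents whose poles lie in $[-1,1]$ and have negative mean. For every connected undirected graph, we determine the least proportional gain up to an absolute constant and a logarithmic factor. It is governed by how far the Laplacian eigenvectors are from having entries of equal modulus. It is zero exactly when the spectrum is simple and the eigenvectors form a Hadamard matrix. We also bound from below the integral gain that a small proportional gain requires. The results are illustrated on chains, barbell graphs and hypercubes.

## I. Introduction

Networks of generators, clocks or vehicles must reach agreement although their members differ and are subject to constant biases. Proportional coupling then leaves a residual error, which distributed integral action can remove [3], [4]. Strong coupling also lets stable agents compensate for unstable ones, provided that the average dynamics is stable [5].

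Burbano and di Bernardo [1] combined these effects in a distributed PID protocol for $N$ agents with real poles $\rho_i$ of negative mean $\psi$. They gave a sufficient condition on the proportional gain $\alpha$ in terms of the algebraic connectivity $\lambda_2$. Their later result for PI coupling [2, Theorem 11], specialised to scalar agents and one graph, reads

$$\alpha\lambda_2>\max_i\rho_i+\frac{1}{N|\psi|}\sum_i(\rho_i-\rho_1)^2 .\tag{1}$$

The integral gain $\beta$ does not enter these conditions. This leaves open how far $\alpha$ can be reduced by a good choice of $\beta$ and of the derivative gain $\gamma$.

The known limitations of consensus protocols in [6]–[8] concern identical agents or agents that share an unstable mode. Closer to our problem is the theory of indefinite damping, where a *sufficiently small* sign-changing damping stabilises if it damps each mode on average [9]–[11]. Here this corresponds to $\beta\to\infty$ on a fixed graph. A lower bound must also cover moderate $\beta$ and arbitrary $\gamma$, for which many modes can interact strongly.

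In this paper we prove such a lower bound for every connected undirected weighted graph $\mathcal G$. For a real unit vector $v$, let

$$\phi(v):=\sum_{i=1}^N\Big|v_i^2-\frac1N\Big|,\qquad \Phi:=\max\frac{\phi(v)}{\lambda},$$

where the maximum is over the real unit Laplacian eigenvectors $v$ with eigenvalue $\lambda>0$. Let $\alpha^*$ be the infimum of those $\alpha$ for which some pair $(\beta,\gamma)$ achieves consensus for all poles with $|\rho_i|\le1$ and $\psi<0$. We show that

$$\frac{c\,\Phi}{\log_2\big(4/(\lambda_2\Phi)\big)}\;\le\;\alpha^*\;\le\;\Phi\;\le\;\frac{2}{\lambda_2},\tag{2}$$

where $c>0$ is an absolute constant and the left side is zero if $\Phi=0$.

Thus the factor $1/|\psi|$ in (1) can always be removed, while the factor $1/\lambda_2$ can be substantially improved only if the slow eigenvectors are nearly flat. The upper bound is a quantitative form of the principle in [9]–[11]. The main contribution is the lower bound, which holds for all gains. Its key step turns stability under real perturbations of the poles into a resolvent estimate that is independent of $N$.

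## II. Mathematical Preliminaries

We write $\|\cdot\|$ for the Euclidean and spectral norms, $\sigma(A)$ for the smallest singular value and $\operatorname{sp}(A)$ for the spectral radius. Square roots are principal. The graph has $N\ge2$ nodes and Laplacian $\mathcal L$, with eigenvalues $0=\lambda_1<\lambda_2\le\dots\le\lambda_N$ and real orthonormal eigenvectors $v^{(1)}=e:=\mathbb 1/\sqrt N,\dots,v^{(N)}$.

For $P=\operatorname{diag}\{\rho_1,\dots,\rho_N\}$ set $\psi(P):=\operatorname{tr}P/N$. Every real unit vector $v$ satisfies $\phi(v)\le2$ and

$$v^TPv=\psi(P)+\sum_i\rho_i\,(v_i^2-1/N).\tag{3}$$

We use three classical facts.

**Lemma II.1** (Takagi, see [15]). *If $F=F^T$ is a complex matrix, there is a unit vector $y$ with $Fy=\sigma(F)\bar y$.*

**Lemma II.2** (Vesentini [13]). *If $A(s)$ is a holomorphic matrix function on a domain, then $\log\operatorname{sp}A(s)$ is subharmonic or identically $-\infty$.*

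**Lemma II.3** (Bernstein, see [16]). *A polynomial $p$ of degree at most $n$ satisfies $|p'(0)|\le(n/a)\max_{[-a,a]}|p|$ for every $a>0$.*

### A. Vectors that nearly vanish on many nodes

**Lemma II.4.** *Let $V\subset\mathbb R^N$ be a two-dimensional subspace and $0<\theta\le1/8$. There are a unit vector $v\in V$ and a diagonal matrix $D$ such that*

$$0\preceq D\preceq I,\qquad\psi(D)=\theta,\qquad\|Dv\|^2\le v^TDv\le16\theta^3 .$$

*Proof.* Parametrise the unit circle of $V$ by an angle $t$. The entries take the form $v_i(t)=r_i\sin(t-t_i)$, with $\sum_i r_i^2=2$. Let $S(t)$ be the set of nodes $i$ for which $t-t_i$ is within $\pi\theta$ of a multiple of $\pi$. For $t$ uniform on $[0,\pi)$,

$$\mathbb E\,\frac{|S|}{N}=2\theta,\qquad \mathbb E\sum_{i\in S}v_i^2\le\frac2\pi\int_{-\pi\theta}^{\pi\theta}u^2\,du\le16\theta^3 .$$

Hence some $t$ satisfies $|S|/N\ge\theta+(16\theta^2)^{-1}\sum_{i\in S}v_i^2$. Take $D_{ii}=\theta N/|S|$ for $i\in S$ and $D_{ii}=0$ otherwise. ∎

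### B. From real perturbations to singular values

Given $m\ge1$ and $\omega>0$, define $w(s):=m(s+\omega^2/s)$. Then

$$\operatorname{Re}w(s)=m\big(1+\omega^2/|s|^2\big)\operatorname{Re}s.\tag{4}$$

The two solutions of $w(s)=\zeta$ have product $\omega^2$, so one of them has $|s|\le\omega$. For $|\zeta|\le\omega$ they are the holomorphic functions

$$s_\pm(\zeta)=\frac{\zeta}{2m}\pm i\sqrt{\omega^2-\frac{\zeta^2}{4m^2}},\qquad\text{with}\quad|s_\pm(\zeta)\mp i\omega|\le|\zeta| .\tag{5}$$

The next lemma combines three known ideas: the conformal map used for gain margins [12], the maximum principle for subharmonic performance measures [18], and the fact that complex diagonal perturbations attain the unstructured singularity radius of a complex symmetric matrix [14].

**Lemma II.5.** *Let $F(s)=F(s)^T$ be holomorphic for $\operatorname{Re}s>0$, and let $R,d>0$. Assume that*

1. *$F(s)-E$ is nonsingular whenever $\operatorname{Re}s>0$ and $E$ is real diagonal with $\|E\|\le d$;*
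2. *$\sigma(F(s))\ge d$ whenever $|w(s)-R|\le R/2$.*

*Then, at every $s$ for which $w(s)$ is real and $0<w(s)\le R/2$,*

$$\sigma(F(s))\ge\frac{d\,w(s)}{4R}.\tag{6}$$

*Proof.* Fix real diagonal matrices $A,B$ of norm at most $d/4$, and put $K(s):=(F(s)-A)^{-1}B$. By the first assumption, $I-tK(s)$ is nonsingular for all $t\in[-1,1]$. The spectrum of $K(s)$ therefore lies in $\Omega:=\mathbb C\setminus\{t\in\mathbb R:|t|\ge1\}$.

The function $f(z):=z/(1+\sqrt{1-z^2})$ is holomorphic on $\Omega$, where

$$|f(z)|<1,\qquad|f(z)|\le|z|,\qquad z=\frac{2f(z)}{1+f(z)^2}.$$

By Lemma II.2, $U(s):=\log\operatorname{sp}f(K(s))$ is subharmonic or identically $-\infty$. Moreover, $U\le0$.

Let $q(s):=|w(s)-R|/R$. Where $q\le1/2$, the second assumption gives $\|K\|\le1/3$, so $U\le\log(1/2)$. The open set $\{1/2<q<1\}$ is bounded, lies in the right half-plane by (4), and $\log q$ is harmonic on it. The maximum principle yields $U\le\log q$ on this set, and the same inequality holds where $q=1/2$.

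At the point $s$ of the statement, $q=1-w/R$. Each eigenvalue $z$ of $K(s)$ thus satisfies

$$|z|\le\frac{2q}{1-q^2}<\frac1{1-q}=\frac Rw .$$

It follows that $F(s)-A-i(w/R)B$ is nonsingular. As $A$ and $B$ were arbitrary, $F(s)-E$ is nonsingular for every *complex* diagonal $E$ with $\|E\|\le dw/(4R)$.

Finally, take $y$ from Lemma II.1 and set $E_{ii}=\sigma(F)\bar y_i/y_i$, with $E_{ii}=0$ if $y_i=0$. Then $(F-E)y=0$ and $\|E\|\le\sigma(F)$, which proves (6). ∎

## III. Problem Formulation

The agents and the protocol of [1] are

$$\dot x=Px+\Delta+u,\qquad u=-\mathcal L\Big(\alpha x+\beta\int_0^tx\,d\tau+\gamma\dot x\Big),\tag{7}$$

where $\Delta\in\mathbb R^N$ is a constant disturbance. Throughout, $\alpha\ge0$, $\beta>0$ and $\gamma\ge0$. As in [1], *admissible consensus* means that $u$ stays bounded and $x_i-x_j\to0$ for all $i,j$ and all initial states.

**Definition III.1.** Let $0\le\epsilon<1$. The gains $(\alpha,\beta,\gamma)$ are *$\epsilon$-robust* on $\mathcal G$ if (7) achieves admissible consensus for every $\Delta$ and every real diagonal $P$ with $\|P\|\le1$ and $\psi(P)<-\epsilon$.

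Thus $\alpha^*$ is the infimum of $\alpha$ over all $0$-robust gains. The bound $\|P\|\le1$ only fixes the unit of time. For $\|P\|\le r$, replace $(\alpha,\beta,\gamma,\epsilon)$ by $(\alpha/r,\beta/r^2,\gamma,\epsilon/r)$.

Define

$$T(s;P):=sI+(\alpha+\beta/s+\gamma s)\mathcal L-P .$$

**Proposition III.1.**

*(a) If $\psi(P)<0$ and $T(s;P)$ is nonsingular for all $s\neq0$ with $\operatorname{Re}s\ge0$, then (7) achieves admissible consensus for every $\Delta$.*

*(b) If the gains are $\epsilon$-robust, then $T(s;P)$ is nonsingular whenever $\operatorname{Re}s>0$ and $P$ is real diagonal with $\|P\|\le1$ and $\psi(P)\le-\epsilon$.*

*Proof.* Differentiating (7) gives

$$(I+\gamma\mathcal L)\ddot x+(\alpha\mathcal L-P)\dot x+\beta\mathcal Lx=0.\tag{8}$$

Conversely, every real solution of (8) solves (7) with $\Delta=(I+\gamma\mathcal L)\dot x(0)+(\alpha\mathcal L-P)x(0)$.

(a) The characteristic polynomial $\det(sT(s;P))$ vanishes at zero, with derivative $-\psi\prod_{k\ge2}\beta\lambda_k\ne0$. Its other roots have negative real part. Hence $x$ converges exponentially to a constant solution, which lies in $\ker\mathcal L$, and $u=\dot x-Px-\Delta$ is bounded.

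(b) Suppose first that $\psi(P)<-\epsilon$ and that $T(s;P)y=0$ with $y\ne0$ and $\operatorname{Re}s>0$. Since $e^TTe=s-\psi\ne0$, the vector $y$ is not a multiple of $e$. The real or imaginary part of $\exp(st)y$ is then a trajectory with unbounded disagreement, contradicting robustness. For $\psi(P)=-\epsilon$, apply this to $(1-t)P-tI$, let $t\downarrow0$, and use continuity of the roots. ∎

## IV. Convergence Analysis

We first give sufficient conditions, which ask slow modes to have nearly flat eigenvectors and separated frequencies. We then show that both requirements are necessary.

### A. Step 1: Sufficient Gains

**Theorem IV.1.** *Let $\gamma=0$ and $0<\kappa\le1$. The gains are $\epsilon$-robust if every eigenvalue $\lambda$ of $\mathcal L$ with $\alpha\lambda\le2$ satisfies the following conditions.*

*(S1) If $\lambda>0$, then $\alpha\lambda+\epsilon\ge\phi(v)+\kappa$ for each of its real unit eigenvectors $v$.*

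*(S2) $\sqrt\beta\,|\sqrt\lambda-\sqrt{\lambda'}|\ge12/\kappa$ for every eigenvalue $\lambda'\ne\lambda$.*

*Proof.* Let $\|P\|\le1$ and $\psi<-\epsilon$. Suppose that $T(s;P)y=0$ with $\|y\|=1$, $s\ne0$ and $\operatorname{Re}s\ge0$. The real part of $y^*Ty=0$ gives

$$\alpha\,y^*\mathcal Ly\le y^*Py\le1.\tag{9}$$

Let $y_\lambda$ be the projection of $y$ onto the eigenspace of $\lambda$, and put $t_\lambda:=s+\alpha\lambda+\beta\lambda/s$. Then

$$\sum_\lambda|t_\lambda|^2\|y_\lambda\|^2=\|Py\|^2\le1,\qquad|t_\lambda|\ge\frac{\big||s|^2-\beta\lambda\big|}{|s|}\ge\big||s|-\sqrt{\beta\lambda}\big| .$$

By (9), the eigenvalues with $\alpha\lambda\le2$ carry at least half of $\|y\|^2$. One of them therefore satisfies $\big||s|-\sqrt{\beta\lambda}\big|\le\sqrt2$. By (S2), $|t_{\lambda'}|\ge10/\kappa$ for all $\lambda'\ne\lambda$. Hence $y=y_\lambda+r$ with $\|r\|\le\kappa/10$ and $\|y_\lambda\|^2\ge0.99$.

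If $\lambda>0$, apply (3) and (S1) to the real and imaginary parts of $y_\lambda$. Together with (9), this gives

$$\alpha\lambda\|y_\lambda\|^2\le y^*Py\le(\alpha\lambda-\kappa)\|y_\lambda\|^2+3\|r\| .$$

Thus $0.99\kappa\le0.3\kappa$, which is false.

If $\lambda=0$, then $|s|^2\le2$ and $\beta\lambda'\ge144$ for all $\lambda'>0$, so $\|r\|\le|s|/142$. The equation $e^TTy=0$ reads $(s-\psi)e^Ty=e^TPr$. Since $|s-\psi|\ge|s|$, we get $\|y_\lambda\|\le1/142$, again a contradiction.

Proposition III.1(a) completes the proof. ∎

### B. Step 2a: Separation of the Frequencies

In Steps 2a and 2b the gains are assumed to be $\epsilon$-robust. For $k\ge2$ define

$$\eta_k:=\alpha\lambda_k+\epsilon,\qquad\omega_k:=\sqrt{\frac{\beta\lambda_k}{1+\gamma\lambda_k}} .$$

Both are nondecreasing in $k$. Once $k$ is fixed, we put $X:=\mathcal L/\lambda_k$ and use the function $w$ of Section II-B with $m=1+\gamma\lambda_k$ and $\omega=\omega_k$. Then

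$$T(s;P)=s(I-X)+\big(w(s)+\alpha\lambda_k\big)X-P.\tag{10}$$

By (4), $\operatorname{Re}w\ge\operatorname{Re}s$ in the right half-plane. There, for any unit vector $y$ and $\xi:=y^*Xy$,

$$\operatorname{Re}y^*Ty\ge\min\{\xi,1\}\operatorname{Re}w-y^*Py.\tag{11}$$

We test the protocol on the poles

$$P_0:=\tfrac\theta2I-D,$$

with $D$ given by Lemma II.4. If $E$ is real diagonal with $\|E\|\le\theta/4$, then $\|P_0+E\|\le1$ and $\psi(P_0+E)\le-\theta/4$. So, whenever $\epsilon\le\theta/4$, Proposition III.1(b) shows that $F(s):=T(s;P_0)$ satisfies the first assumption of Lemma II.5 with $d=\theta/4$.

**Proposition IV.1.** *If $\eta_2\le2^{-6}$, then $\omega_2\ge2^{-22}$.*

*Proof.* Take $k=2$, $\theta=1/8$ and $d=1/32$. Apply Lemma II.4 to $V=\operatorname{span}\{e,v^{(2)}\}$ to obtain $v$ and $D$.

Write an arbitrary complex unit vector as $y=y_0e+r$ with $r\perp e$, so that $\|r\|^2\le\min\{\xi,1\}$. The inequality $\|p+p'\|^2\ge\frac34\|p\|^2-3\|p'\|^2$ gives $y^*Dy\ge\frac34\theta|y_0|^2-3\|r\|^2$. Therefore

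$$-y^*P_0y\ge d-4\|r\|^2.\tag{12}$$

By (11) and (12), $\sigma(F(s))\ge d$ when $\operatorname{Re}w\ge4$. Thus Lemma II.5 applies with $R=8$.

By (12), the matrix $tX-P_0$ is positive definite at $t=4$. On the other hand,

$$v^T(tX-P_0)v\le t-\theta/2+16\theta^3=t-1/32 .$$

Hence there are $t\in[1/32,4)$ and a unit vector $y$ with $tXy=P_0y$. In particular, $\|Xy\|\le32$.

Choose $s$ with $|s|\le\omega_2$ and $w(s)=t-\alpha\lambda_2\in[1/64,4)$. By (10), $F(s)y=s(I-X)y$. Now (6) yields $2^{-16}\le\sigma(F(s))\le33\,\omega_2$. ∎

**Proposition IV.2.** *Let $g:=2^{-36}$. If $k\ge2$ and $\eta_k\le2^{-28}$, then*

$$\omega_k\,|1-\lambda_j/\lambda_k|\ge g\qquad\text{for all }j\ne k.\tag{13}$$

*Proof.* Take $\theta=2^{-26}$, $d=\theta/4$ and $R=4\theta$. Apply Lemma II.4 to $V=\operatorname{span}\{v^{(j)},v^{(k)}\}$ to obtain $v$ and $D$. Proposition IV.1 gives $\omega_k\ge\omega_2\ge16\theta$.

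We check the second assumption of Lemma II.5. If $|w(s)-R|\le R/2$, then $\operatorname{Re}w\ge2\theta$, $|\operatorname{Im}w|\le2\theta$ and $|w|\le6\theta$. By (5), $|\operatorname{Im}s|\ge10\theta$. Let $y$ be a unit vector.

- If $\xi\ge1/2$, then (11) and $P_0\preceq\frac\theta2I$ give $\operatorname{Re}y^*Fy\ge\theta/2$.
- If $\xi<1/2$, then (10) gives $|\operatorname{Im}y^*Fy|=|(1-\xi)\operatorname{Im}s+\xi\operatorname{Im}w|\ge4\theta$.

In both cases $|y^*Fy|\ge d$, so $\sigma(F(s))\ge d$.

Now choose $s$ with $|s|\le\omega_k$ and $w(s)=\theta/2-\alpha\lambda_k\in[\theta/4,\theta/2]$. Equation (10) becomes

$$F(s)=(s-\theta/2)(I-X)+D .$$

Since $v\in V$, we have $\|(I-X)v\|\le|1-\lambda_j/\lambda_k|$. Therefore, by (6),

$$2^{-8}\theta\le\|F(s)v\|\le2\omega_k|1-\lambda_j/\lambda_k|+4\theta^{3/2}.$$

As $4\theta^{3/2}=2^{-11}\theta$, inequality (13) follows. ∎

### C. Step 2b: Flatness of the Eigenvectors

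The separation (13) lets us follow a single mode under perturbations whose size does not depend on the graph or the gains.

**Proposition IV.3.** *Let $a:=g/20$, $k\ge2$ and $\eta_k\le a$. If $\phi:=\phi(v^{(k)})>0$, then*

$$\eta_k\ge\frac{a\,\phi}{528\log_2(4/\phi)} .$$

*Proof.* Write $v=v^{(k)}$, $\eta=\eta_k$ and $\omega=\omega_k$. Taking $j=1$ in (13) gives $\omega\ge20a$. Let

$$\Sigma:=\operatorname{diag}\{\operatorname{sgn}(v_i^2-1/N)\},\qquad B:=\tfrac12\big(\Sigma-\psi(\Sigma)I\big).$$

Then $\|B\|\le1$, $\psi(B)=0$ and, by (3), $v^TBv=\phi/2$.

Choose $h\in[0,1]$ with $\alpha\lambda_k=h\eta$. For complex $|\zeta|\le4a$ and $|z|,|\tau|\le a$, define

$$M(\zeta,z,\tau):=\big(s_+(\zeta)-\zeta-h\tau\big)(I-X)+(\zeta+\tau)I-zB .$$

By (10),

$$M(\zeta,z,\eta)=T\big(s_+(\zeta);\,zB-\epsilon I\big).\tag{14}$$

*Isolating the mode.* By (5), $|s_+(\zeta)-\zeta-h\tau|\ge\omega-9a\ge11\omega/20$. By (13), the first term of $M$ has smallest singular value at least $11a$ on $v^\perp$. The other terms have total norm at most $6a$. The compression $M_\perp$ of $M$ to $v^\perp$ therefore satisfies $\|M_\perp^{-1}\|\le1/(5a)$.

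Let $b$ be the projection of $Bv$ onto $v^\perp$. The matrix $M$ is singular exactly when its Schur complement

$$\zeta+\tau-z\phi/2-z^2\,b^TM_\perp^{-1}b$$

vanishes. This expression differs from $\zeta$ by less than $3a$. By Rouché's theorem it has exactly one zero $\zeta=W(z,\tau)$ in $|\zeta|\le4a$, and that zero is simple. Hence $W$ is holomorphic, with

$$|W|<3a,\qquad W(z,0)=z\phi/2+O(z^2).$$

*Using robustness.* Let $z\in[-a,a]$ be real. The matrix $zB-\epsilon I$ has norm at most one and mean $-\epsilon$. By (4), (14) and Proposition III.1(b), $\operatorname{Re}W(z,\eta)\le0$. Schwarz's lemma in $\tau$ gives $|W(z,\eta)-W(z,0)|\le6\eta$. Therefore $\operatorname{Re}W(z,0)\le6\eta$.

Since $s_+(-\bar\zeta)=-\overline{s_+(\zeta)}$, we have $M(-\bar\zeta,-z,0)=-\overline{M(\zeta,z,0)}$ for real $z$. Uniqueness of the zero gives $W(-z,0)=-\overline{W(z,0)}$. The odd holomorphic function

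$$Y(z):=\tfrac12\big(W(z,0)-W(-z,0)\big)$$

thus equals $\operatorname{Re}W(z,0)$ on $[-a,a]$. We conclude that

$$|Y|\le6\eta\ \text{ on }[-a,a],\qquad|Y|\le3a\ \text{ on }|z|\le a,\qquad Y'(0)=\phi/2 .$$

*Bounding the derivative.* By Cauchy's estimates, the Taylor polynomial of $Y$ of degree $n\ge1$ differs from $Y$ by at most $3a2^{-n}$ on $[-a/2,a/2]$. Lemma II.3 gives

$$\phi/2\le12n\eta/a+6n2^{-n}.$$

Take $n=\lceil2\log_2(48/\phi)\rceil$. Since $n2^{-n}\le2^{1-n/2}$, the last term is at most $\phi/4$, and so $\eta\ge a\phi/(48n)$. Finally, $\phi\le2$ implies $n\le11\log_2(4/\phi)$. ∎

We can now state the main result.

**Theorem IV.2.** *There is an absolute constant $c>0$ with the following property. If $(\alpha,\beta,\gamma)$ is $\epsilon$-robust on a connected undirected weighted graph, then the following hold for every $k\ge2$.*

*(N1) Every real unit eigenvector $v$ of $\lambda_k$ with $\phi(v)>0$ satisfies*

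$$\alpha\lambda_k+\epsilon\ge\frac{c\,\phi(v)}{\log_2(4/\phi(v))}.$$

*(N2) If $\alpha\lambda_k+\epsilon\le c$, then $\lambda_k$ is simple and*

$$\sqrt\beta\,\big|\sqrt{\lambda_k}-\sqrt{\lambda_j}\big|\ge c\sqrt{1+\gamma\lambda_k}\qquad\text{for all }j\ne k.$$

*In that case, $\beta\lambda_k\ge c^2(k-1)^2$.*

*Proof.* Take $c=2^{-50}$. If $\eta_k>a$, then (N1) holds because its right side is at most $2c<a$. Otherwise $\lambda_k$ is simple by (13), and (N1) follows from Proposition IV.3.

For (N2), suppose first that $\lambda_j\le4\lambda_k$. Then

$$\sqrt{\lambda_k}\,|1-\lambda_j/\lambda_k|\le3\big|\sqrt{\lambda_k}-\sqrt{\lambda_j}\big|,$$

and (13) gives the claim. If $\lambda_j>4\lambda_k$, use $\sqrt{\lambda_j}-\sqrt{\lambda_k}>\sqrt{\lambda_k}$ together with $\omega_k\ge g$. The last assertion follows by summing the consecutive gaps from $\lambda_1$ to $\lambda_k$. ∎

**Corollary IV.1.** *The bounds (2) hold for every connected undirected weighted graph.*

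*Proof.* If $\alpha>\Phi$, then (S1) holds with $\epsilon=0$ and $\kappa=\min\{1,(\alpha-\Phi)\lambda_2\}$, and (S2) holds for large $\beta$. Hence $\alpha^*\le\Phi$. Also $\Phi\le2/\lambda_2$, because $\phi\le2$. For the lower bound, apply (N1) to an eigenvector attaining $\Phi$, which satisfies $\phi(v)\ge\lambda_2\Phi$. ∎

Recall that a Hadamard matrix is a square matrix with entries $\pm1$ and orthogonal columns. Graphs whose Laplacians are diagonalised by such matrices were introduced in [17].

**Corollary IV.2.**

*(a) $\alpha^*=0$ if and only if $\mathcal L$ has simple eigenvalues and $\sqrt N\,[v^{(1)}\cdots v^{(N)}]$ is a Hadamard matrix.*

*(b) The infimum of $\lambda_N\alpha^*$ over all connected undirected weighted graphs on $N$ nodes is zero if and only if a Hadamard matrix of order $N$ exists.*

*Proof.* (a) By (2), $\alpha^*=0$ exactly when every real unit eigenvector has entries $\pm1/\sqrt N$. This excludes repeated eigenvalues, since a two-dimensional subspace contains a unit vector with a zero entry.

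(b) Suppose $\lambda_N\alpha^*\to0$ along a sequence of graphs. By (N1), $\phi(v^{(k)})\to0$ for each $k$. A subsequence of the eigenvector matrices then converges to an orthogonal matrix with entries $\pm1/\sqrt N$.

Conversely, take a Hadamard matrix with columns $h_1=\mathbb 1,h_2,\dots,h_N$, changing the signs of rows if necessary. For distinct $\lambda_k$ close to one, $N^{-1}\sum_{k\ge2}\lambda_kh_kh_k^T$ is close to $I-ee^T$ and has zero row sums. It is therefore the Laplacian of a weighted complete graph, and (a) applies. ∎

**Remark IV.1.**

- The upper bound in (2) uses $\gamma=0$. Derivative action can thus lower the least robust proportional gain by at most the ratio of the two bounds.
- The lower bounds concern one tuning that serves the whole class of poles. Gains chosen for a single known $P$ may be smaller.
- The constant $c$ has not been optimised. It yields orders of magnitude and the exact statements of Corollary IV.2, but it is too small for numerical tuning.

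## V. Examples

Edges have unit weight unless stated otherwise.

**Graphs on which $1/\lambda_2$ is optimal.** For the path on $N\ge3$ nodes,

$$\phi(v^{(2)})=\frac1N\sum_i\Big|\cos\frac{(2i-1)\pi}{N}\Big|\ge\frac1N\sum_i\cos^2\frac{(2i-1)\pi}{N}=\frac12 .$$

Hence $c/(6\lambda_2)\le\alpha^*\le2/\lambda_2$, and $\alpha^*$ has order $N^2$. By (N2), $\alpha^*$ also has order $1/\lambda_2$ whenever $\lambda_2$ is repeated. This covers rings, square tori and complete graphs with at least three nodes.

**The condition of [1].** For $\gamma=0$, Theorem IV.4 in the cited version of [1] is (1) with $\max_i\rho_i$ replaced by $\max_i|\rho_i|/N$. This factor $1/N$ cannot be kept. On the complete graph with $N=20$, take $\rho_{19}=\rho_{20}=1$ and all other poles equal to $-1$. The condition becomes $\alpha\lambda_2>0.55$, whereas $y=x_{20}-x_{19}$ satisfies

$$\ddot y+(\alpha\lambda_2-1)\dot y+\beta\lambda_2y=0 .$$

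For $\alpha\lambda_2=0.8$ this equation is unstable for every $\beta$. The later condition (1) is not affected.

**The barbell.** Join two complete graphs on $n=N/2\ge3$ nodes by one edge. The eigenvalues are $0$, $n$ with multiplicity $N-3$, and the two roots of $\lambda^2-(n+2)\lambda+2=0$. The larger root exceeds $n$, so $\lambda_2<4/N$.

The vector $v^{(2)}$ has entries $\pm q$ away from the bridge and $\pm(1-\lambda_2)q$ at its ends, where $q^2\ge1/N$. Therefore

$$\phi(v^{(2)})=4\big(1/N-(1-\lambda_2)^2q^2\big)\le8\lambda_2/N .$$

All other modes have $\phi/\lambda\le2/n$, so $\Phi\le8/N$.

Conversely, give pole $1$ to two nodes of one clique that are not on the bridge, and pole $-1$ to all the others. The difference of these two states obeys $(1+\gamma n)\ddot y+(\alpha n-1)\dot y+\beta ny=0$, which forces $\alpha>1/n$. Hence

$$2/N\le\alpha^*\le8/N,\qquad\text{while}\qquad1/\lambda_2>N/4 .$$

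Here the connectivity bound overestimates the necessary gain by a factor of order $N^2$.

**The hypercube.** Let $N=2^p$ with $p\ge2$. With unit weights, $\lambda_2=2$ is repeated, so $\alpha^*\ge c/2$.

Now give weight $2^{j-2}$ to the edges in direction $j=1,\dots,p$. The eigenvectors are the Walsh functions and the eigenvalues are $0,1,\dots,N-1$, so $\alpha^*=0$. For $\epsilon>0$, Theorem IV.1 with $\kappa=\epsilon$ shows that purely integral coupling is $\epsilon$-robust when $\beta\ge576N/\epsilon^2$.

For fixed $0<\epsilon\le c$, this growth in $N$ is optimal. Indeed, by (N2), all $\epsilon$-robust gains with $\alpha=0$ must have $\beta\ge c^2(N-1)$, whatever the value of $\gamma$.

## VI. Conclusions and Future Work

We have determined, up to an absolute constant and a logarithm, the least proportional gain with which one PID tuning achieves consensus for all bounded poles of negative mean on an undirected graph. Integral action removes the dependence on the mean pole. Reducing the gain far below $1/\lambda_2$ requires nearly flat slow eigenvectors and an integral gain large enough to separate their frequencies.

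We do not know whether the logarithm in (2) is necessary. It is also open whether the lower bounds extend to directed graphs or to passive coupling filters of higher order.
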